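# The Price of Aborts in Differentially Private Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiparty computation is usually taken to provide differential privacy (DP) with the accuracy of a trusted curator. Meisingseth recently showed that selective aborts can weaken the privacy of the output that the honest parties publish, and that fairness prevents this. Call a protocol *abort-resilient* if it has the privacy guarantees of a fair execution: the adversary's view is DP for the honest inputs, and the public output, conditioned on no abort, is DP for the whole database. We study the cost of this property when all parties but one may be corrupted.

First, we prove an exponential gap. A curator selects the best of $d$ candidates with error $O(\log d/\varepsilon)$. An abort-resilient $r$-round protocol with at least $C\log d\log(r+1)$ parties has error $\Omega(\sqrt d/\varepsilon)$, even under computational DP and whatever cryptography it uses. This holds for at least $\sqrt d/\varepsilon$ records, sufficiently small $\varepsilon$ and failure probability, and $\delta=O(\varepsilon^2/d)$. It assumes that the target mechanism depends on the data only through the candidates' scores, as the standard mechanisms do. For arbitrary targets we prove $\Omega(\min\{\sqrt d/\varepsilon,1/\varepsilon^2\})$.

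Second, assuming enhanced trapdoor permutations, we make any efficient mechanism abort-resilient for few parties, adding only a negligible amount to a negligible $\delta$. With $n$ parties the adversary learns at most $2^{O(n\log n)}$ runs of the mechanism. For small constant $\varepsilon$ and negligible $\delta$ and failure probability, the optimal error of score-based selection thus grows as $2^{\tilde\Theta(n)}$ until it reaches $\sqrt d$, up to factors polylogarithmic in the security parameter.

## 1 Introduction

Multiparty computation (MPC) can evaluate any efficient DP mechanism [16] without a trusted curator. Computational multiparty DP [5,23] is therefore commonly regarded as being just as accurate as central DP. That conclusion concerns the view of the adversary. Meisingseth [22] pointed out that one often needs the *public output*, the value that the honest parties publish, to be DP as well, including for records held by corrupted parties. Think of a company that releases statistics under the supervision of an agency. If the company can see a result and then veto it, the surviving results may say more about its customers than the mechanism allows.

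In the ideal execution with fairness this cannot happen [22, Theorem 10]. The adversary's view is DP for the honest inputs, and the public output, conditioned on not being an abort, is DP for the whole database. We call a protocol with these two properties *abort-resilient*.

Fairness is impossible in general without an honest majority [14], but abort resilience asks for much less. It is approached in [22, Theorem 12] through partial fairness [19]. That route covers two parties, needs a polynomial-size range or domain, and adds an inverse polynomial to $\delta$. This leaves the question:

*Without an honest majority, can an abort-resilient protocol be as accurate as a trusted curator?*

We show that in general it cannot. The loss is exponential in the number of parties, and it occurs already for selection, the task solved by the exponential mechanism [21].

**Summary of contributions.** Throughout, all parties but one may be corrupted.

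1. We show that resisting aborts forces a protocol to leak (Section 3). Half of the parties, acting passively, can compute a list of outcomes. Up to small error terms, each outcome is in the list with about the probability that it would appear in exponentially many runs of the mechanism.
2. We deduce a lower bound for selection (Section 4). For score-based targets the error is $\Omega(\sqrt K/\varepsilon)$, where $K=\min\{d,2^{\Omega(n/\log (r+1))}\}$. If $\delta$ and the failure probability $\beta$ are negligible, then $K=\min\{d,2^{\Omega(n)}\}$. For arbitrary targets, $K$ is also capped at $\varepsilon^{-2}$. The attacks are efficient and fail-stop, and we need no computational assumption. Theorem 2 gives the parameter conditions.
3. We give a compiler for mechanisms with arbitrary range (Section 5). Aborts change the conditional probability of every outcome by a factor of at most $e^{\eta}$, and the adversary learns at most $(5n^2/\eta)^{n-1}$ runs. The compiler is efficient when this number is polynomial. A second protocol solves selection with error $\tilde O(\sqrt d/\varepsilon^2)$ for any $n$.

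**Table 1.** Error of selection among $d$ candidates with $n$ parties and negligible $\beta,\delta$. The lower bounds assume the conditions of Theorem 2. The protocols assume enhanced trapdoor permutations.

| Setting | Error | Source |
|---|---|---|
| Curator, or fair ideal execution | $O(\log(d/\beta)/\varepsilon)$ | [21,22] |
| Abort-resilient, score-based target | $\Omega(\min\{2^{\Omega(n)},\sqrt d\}/\varepsilon)$ | Theorem 2 |
| Abort-resilient, any target | $\Omega(\min\{2^{\Omega(n)},\sqrt d,1/\varepsilon\}/\varepsilon)$ | Theorem 2 |
| Abort-resilient, few parties | $(n/\varepsilon)^{O(n)}\log(d/\beta)$ | Theorem 3, Corollary 1 |
| Abort-resilient, any $n$ | $O(\sqrt d\log(d/\delta)\log(d/\beta)/\varepsilon^2)$ | Theorem 4 |

### 1.1 Technical Overview

**Privacy limits censorship.** An adversary may attack on one database and behave honestly on a neighbouring one. Abort resilience therefore implies that no attack greatly raises the probability of an outcome. It also implies that no attack greatly lowers that probability, unless it aborts often.

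**Limiting censorship causes leakage.** At each round, every set of parties has a *backup*, the value it would output if everybody else fell silent. Suppose the adversary stops as soon as it sees the candidate $z$ as the backup of a set of corrupted parties. This would censor $z$, unless sets containing the honest party already had $z$ as their backup.

Who is honest is up to the adversary, and so is the set that survives. Playing three attacks against each other, we show that these early appearances of $z$ cannot be shared among many sets. Hence $z$ is somebody's backup exponentially more often than it is the output. A fourth attack shows that unlikely candidates seldom become backups of many sets at once.

**The leakage is not private.** A passive coalition now has a list that contains few bad candidates and contains *some* good candidate with constant probability. We do not know which one, and the list may be very short on most databases, so fingerprinting does not apply directly. Instead we view the inclusion probabilities as a map on a $K$-dimensional cube of score vectors. By Brouwer's theorem, a truncation of this map covers the unit cube, so its Jacobian is large somewhere. Fingerprinting bounds the Jacobian everywhere.

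**The compiler.** The dealer hides a large pool of samples. Each set of potential survivors moves from fresh samples to random elements of the pool. This move exposes only a small fraction of the pool, so an abort during it has little effect even on very rare outcomes. After the move the pool can be opened safely, and a coin toss picks the output.

### 1.2 Practical Discussion

The lower bound holds for every way of dividing the records. In particular, it holds when one company has all the data and the other parties are agencies that must agree on the result. Adding agencies spreads trust, but under abort resilience it costs accuracy.

The guarantee we study refers to the records that the parties actually hold. Replacing the records of a silent party by defaults does not evade it, since the choice to fall silent may depend on those records. Nor does it help to discourage aborts, as long as an abort probability of $16\varepsilon$ remains possible. An honest majority does avoid the bound, because it permits fairness.

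### 1.3 Related Works

We take the two privacy requirements from [22], which bounds the damage that aborts do to a given execution. The effect of aborts on certified mechanisms was studied by Bell et al. [7]. Our lower bound ranges over protocols.

Bounds of order $\sqrt d$ for selection are known in the robust shuffle and pan-private models [13] and for noisy aggregation interfaces [1]. They restrict how the data may be accessed, and MPC is the standard way around such restrictions [25,15]. We know of no earlier polynomial gap to the curator that survives general-purpose MPC.

Backup values are due to Cleve [14]. The attack closest to ours is that of Beimel, Haitner, Makriyannis and Omri [3], who average backups over many subsets in order to bias a coin. We use the absence of bias to prove leakage. Secret-shared backups for each set of survivors come from [6,4]. The partial fairness results of [19,4] need a polynomial-size domain or range and have additive error $1/p$. Our compiler needs no such restriction and has multiplicative error, but it reveals several samples.

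Lemma 3 is a fingerprinting argument [9,26] in the form of a score attack [10]. Fixed-point and partition arguments have been used for replicability and for the randomness complexity of DP [12,11,20]. Our treatment of arbitrary targets uses a simple case of the fact that DP with $\varepsilon\lesssim1/\sqrt N$ implies perfect generalization [8].

### 1.4 Open Directions

We do not know whether the $\sqrt d$ bound holds at constant $\varepsilon$ for targets that use more than the scores. Our proof for such targets stops at the same $\varepsilon\approx1/\sqrt N$ barrier as the results of [20]. A factor $\log n$ separates our upper and lower exponents. Finally, our bound says nothing when a constant fraction of the parties is honest.

## 2 Preliminaries and Notation

The security parameter is $\kappa$. We write $p\in e^{\pm\eta}q$ for $e^{-\eta}q\le p\le e^\eta q$. The nuclear norm $\|J\|_*$ is the sum of the singular values of $J$. It equals the maximum of $\sum_{y,z}W_{yz}J_{yz}$ over orthogonal matrices $W$.

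### 2.1 Differential Privacy and Selection

A database has $N$ rows, and two databases are adjacent if they differ in one row. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$$
for all adjacent $D,D'$ and all $S$. It is IND-CDP if this holds, up to a negligible term, for all efficient tests $S$. It is SIM-CDP, which is stronger, if it is computationally indistinguishable from a DP mechanism [23].

In *selection*, the rows lie in $\{0,1\}^d$. The *score* $q_z(D)$ of candidate $z\in[d]$ is the number of ones in column $z$. A candidate is *bad* if $q_z(D)<\max_yq_y(D)-\alpha$. A mechanism with range $[d]$ is $(\alpha,\beta)$*-accurate* if on every database it outputs a bad candidate with probability at most $\beta$.

A mechanism is *score-based* if its output distribution depends only on $q(D)$. The exponential mechanism, report-noisy-max and permute-and-flip are all score-based.

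### 2.2 Protocols and Abort Resilience

The rows are divided among $n$ parties in a fixed way, and some parties may hold none. A protocol $\Pi$ has $r$ synchronous rounds, private channels and broadcast. It may start from correlated randomness that is independent of the inputs.

Adversaries are static, rushing and non-uniform, and leave at least one party honest. A *fail-stop* adversary runs the protocol on the true inputs, but may permanently silence corrupted parties at any round.

We require that against fail-stop adversaries the honest parties always agree on a public output $\mathsf{Out}$, possibly $\bot$. If nobody is silenced, the output is not $\bot$. Its distribution is then called the *target mechanism* $\mathcal M(D)$, and accuracy is required only of the target. We write $\mathsf{Out}_{\ne\bot}$ for $\mathsf{Out}$ conditioned on not being $\bot$.

**Definition 1.** $\Pi$ is $(\varepsilon,\delta,\gamma)$*-abort-resilient* if the following hold for all efficient fail-stop adversaries and efficient tests.

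1. The adversary's view is $(\varepsilon,\delta)$-DP with respect to the honest parties' rows.
2. If the adversary causes $\bot$ with probability at most $\gamma$ on every database, then $\mathsf{Out}_{\ne\bot}$ is $(\varepsilon,\delta)$-DP with respect to all rows.

In the lower bound, "efficient" may be read as having circuit size at most a fixed polynomial in $n,r,d,N$ and the size of $\Pi$. The bound therefore applies to IND-CDP and SIM-CDP protocols, with their negligible slack included in $\delta$.

## 3 From Aborts to Leakage

In this section and the next, $\Pi$ is an $(\varepsilon,\delta,\gamma)$-abort-resilient protocol with rows in $\{0,1\}^d$ and range $[d]$. We assume $0<\gamma<1$ and $0<\varepsilon\le\gamma/16$, and put $\zeta:=3\delta/\gamma$. Applying Definition 1 to an adversary that does nothing shows that $\mathcal M$ is $(\varepsilon,\delta)$-DP.

Let $G$ consist of the $g=\lfloor n/2\rfloor$ parties with the fewest rows. At least $N/2$ rows lie outside $G$. An *attack* is an efficient fail-stop adversary that corrupts all parties except one member of $G$.

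**Lemma 1.** Fix $D$ and $S\subseteq[d]$, and let $p=\Pr[\mathcal M(D)\in S]$. If an attack causes $\bot$ with probability $\lambda$ on $D$, then
$$(7/8-\lambda)\,p-\zeta\ \le\ \Pr[\mathsf{Out}\in S]\ \le\ \tfrac54p+\zeta .$$

The proof is in Appendix A.

### 3.1 Backups

Consider an execution in which nobody is silenced, with all random tapes fixed. For a nonempty $T\subseteq G$ and $0\le t\le r$, let $B_{T,t}$ be the common output of $T$ if all other parties fall silent after round $t$. We use three facts.

- $B_{T,t}$ is efficiently computable from the views of $T$ after round $t$.
- $B_{T,r}$ is the output of the full execution, for every $T$.
- An attack with honest party $j$ can compute $B_{T',t}$, for sets $T'\not\ni j$, before it sends any message of round $t$. It can then make $j$ output either $B_{T,t-1}$ or $B_{T,t}$, for any $T\ni j$ of its choice.

The third fact holds because the adversary is rushing. It silences the complement of $T$ from round $t$ or from round $t+1$, and lets $T\setminus\{j\}$ follow the protocol. For $t=0$ only $B_{T,0}$ is available.

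### 3.2 Extracting a List

**Theorem 1.** Let $1\le K\le d$ and $h\ge1$ be integers, let $k=\lceil\log_2(12K)\rceil$, and assume $g>256hk$. Put $\Lambda=16+6(r+1)2^{-h}$. From their views in an execution where nobody is silenced, the parties in $G$ can efficiently compute a list $L\subseteq[d]$ such that, for every $D$ and $z$,
$$\min\Big\{\frac18,\ \frac K{17}\Big(\frac25p_z-2\zeta-b_z\Big)\Big\}\ \le\ \Pr[z\in L]\ \le\ \Lambda K\Big(\frac54p_z+\zeta\Big).$$
Here $p_z=\Pr[\mathcal M(D)=z]$, and $b_z=\Pr[B_{T,0}=z]$ for a uniformly random $k$-subset $T$ of $G$.

*Proof.* For each $t\in\{0,\dots,r\}$, the coalition draws $hK$ independent uniform $k$-subsets of $G$, the *probes* of time $t$. It puts $z$ in $L$ if, at some time $t$, at least $h$ probes $T'$ of that time have $B_{T',t}=z$.

Fix $D$ and $z$, and write
$$p=p_z,\qquad p^+=\tfrac54p+\zeta,\qquad \ell=\Pr[z\in L].$$
Let $Y_{T,t}$ be the indicator of $B_{T,t}=z$. Let $\theta_t$ be the average of $Y_{T,t}$ over all $k$-subsets $T$ of $G$.

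For $H\subseteq G$, let $\tau_H$ be the first time $t$ at which $h$ probes of time $t$ are disjoint from $H$ and have backup $z$. Set $\tau_H=\infty$ if there is no such time. If $\tau_H$ is finite, let $U_H$ be the union of the first $h$ such probes, so that $|U_H|\le hk$. We abbreviate $\tau=\tau_\emptyset$, $U=U_\emptyset$, $\tau_j=\tau_{\{j\}}$, $U_j=U_{\{j\}}$ and $\tau_{ij}=\tau_{\{i,j\}}$. Thus $\ell=\Pr[\tau<\infty]$.

The time $\tau_H$ is monotone in $H$, and
$$\tau_H<\tau_{H\cup\{i\}}\quad\Longrightarrow\quad i\in U_H. \tag{1}$$
An attack whose honest party lies in $H$ can draw the probes itself and recognize $\tau_H$ before sending in that round. For a time $\sigma$, put $\sigma^-=\sigma-1$ if $1\le\sigma\le r$, and put $0^-=0$ and $\infty^-=r$.

Independently of the execution and the probes, let $T$ be a uniform $k$-subset of $G$, and let $i,j$ be uniform distinct members of $T$. Since $|U|/g\le2^{-8}$, a union bound over subsets of $T$ gives, for any fixed $U$,
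$$\Pr_T\big[|T\cap U|>k/4\big]\le2^k(2^{-8})^{k/4}=2^{-k}. \tag{2}$$
The attacks below are defined for each fixed honest party $j$. We apply Lemma 1 to each and then average.

*The lower bound.* We may assume $\ell\le1/8$. Let $E$ be the event $Y_{T,\tau_{ij}^-}=1$.

**Attack 1** waits for $\tau_{ij}$ and forces the output $B_{T,\tau_{ij}^-}$. It silences somebody only if $\tau<\infty$, so it causes $\bot$ with probability at most $1/8$. Hence
$$\Pr[E]\ge\tfrac34p-\zeta. \tag{3}$$

**Attack 2** waits for $\tau_j$. It then picks $i$ uniformly from $U_j$, and picks $T$ uniformly among the $k$-sets containing $i$ and $j$. If $\tau_{ij}>\tau_j$, it waits for $\tau_{ij}$ and forces $B_{T,\tau_{ij}^-}$.

By (1), every $i$ with $\tau_j<\tau_{ij}$ lies in $U_j$. The attack picks such an $i$ with probability at least $1/(hk)$, whereas our random experiment picks it with probability $1/(g-1)$. So the attack outputs $z$ with probability at least $256\Pr[E,\ \tau_j<\tau_{ij}]$. Therefore
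$$\Pr[E,\ \tau_j<\tau_{ij}]\le p^+/256 .$$
The same holds with $i$ and $j$ exchanged. Let $E'$ be the event that $Y_{T,\tau_j^-}=1$ and $\tau_i=\tau_j$. With (3) we obtain
$$\Pr[E']\ge\tfrac34p-\zeta-p^+/128. \tag{4}$$

**Attack 3** waits for $\tau_j$ and forces $B_{T,\tau_j^-}$. It shows that $\Pr[Y_{T,\tau_j^-}=1]\le p^+$.

We now bound $\Pr[E']$ from above, in two cases.

Suppose first that $E'$ holds and $\tau<\tau_j$. Then also $\tau<\tau_i$, so both $i$ and $j$ lie in $U$ by (1). Condition on everything except $i$. If $j\in U$, then $i\in U$ has probability $(|T\cap U|-1)/(k-1)\le|T\cap U|/k$. Splitting according to whether $|T\cap U|\le k/4$, Attack 3 and (2) give
$$\Pr[E',\ \tau<\tau_j]\le\tfrac14p^++2^{-k}\ell. \tag{5}$$

Suppose next that $E'$ holds and $\tau=\tau_j$. Then $Y_{T,\tau^-}=1$, an event of probability $\mathbb E\,\theta_{\tau^-}$. The case $\tau=0$ contributes at most $\mathbb E\,\theta_0=b_z$. The case $\tau=\infty$ contributes nothing, since $\theta_r>0$ makes every backup at time $r$ equal to $z$.

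For the remaining times, condition on the execution. Let $f_t$ be the probability that at least $h$ probes of time $t$ have backup $z$. These events are independent for different $t$, so
$$\Pr[\tau=t]\le(1-f_{t-1})\Pr[\tau\ge t-1],\qquad \Pr[\tau=t-1]=f_{t-1}\Pr[\tau\ge t-1].$$
If $\theta_t\ge8/K$, Chebyshev's inequality gives $1-f_t\le4/(hK\theta_t)\le1/2$, and so $\theta_t(1-f_t)\le8f_t/K$. Whether or not $\theta_{t-1}\ge 8/K$, it follows that
$$\theta_{t-1}\Pr[\tau=t]\le\tfrac8K\big(\Pr[\tau=t]+\Pr[\tau=t-1]\big).$$
Summing over $1\le t\le r$ and removing the conditioning yields
$$\Pr[E',\ \tau=\tau_j]\le b_z+16\ell/K. \tag{6}$$

Together, (4), (5) and (6) imply $17\ell/K\ge\frac25p-2\zeta-b_z$.

*The upper bound.* **Attack 4** waits for $\tau_j$ and forces $B_{T,\tau_j}$. If $\tau<\infty$ and $j\notin U$, then $\tau_j=\tau$. When $|T\cap U|\le k/4$, we have $j\notin U$ with probability at least $3/4$. So (2) gives
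$$p^+\ge\tfrac34\,\mathbb E\big[\max\{\theta_\tau-2^{-k},0\};\ \tau<\infty\big].$$
As $2^{-k}\le1/(12K)$, we get $\Pr[\tau<\infty,\ \theta_\tau\ge1/(6K)]\le16Kp^+$.

If instead $\theta_t<1/(6K)$, then
$$f_t\le\binom{hK}h\theta_t^h\le(eK\theta_t)^h\le6\cdot2^{-h}K\theta_t .$$
The attack that forces $B_{T,t}$ at a fixed time $t$ shows $\mathbb E\,\theta_t\le p^+$. Hence
$$\Pr[\tau<\infty,\ \theta_\tau<1/(6K)]\le6(r+1)2^{-h}Kp^+ .$$
Adding the two estimates proves the upper bound. ∎

## 4 The Lower Bound for Selection

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds. Let $0<\gamma<1$ and $0<\varepsilon\le\gamma/16$. Let $K$ be an integer with $1/c\le K\le d$, and let $N\ge\sqrt K/\varepsilon$. Let $\Pi$ be an $n$-party, $r$-round, $(\varepsilon,\delta,\gamma)$-abort-resilient protocol whose target is $(\alpha,\beta)$-accurate for selection. Assume one of:

- (a) $n\ge c^{-1}\log K\log(r+1)$, $\ \beta\le c$ and $\delta\le c\varepsilon^2/K$;
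- (b) $n\ge c^{-1}\log K$, $\ \beta\le c/r$ and $\delta\le c\varepsilon^2/(rK)$.

If the target is score-based, or if $K\le\varepsilon^{-2}$, then $\alpha\ge c\sqrt K/\varepsilon$.

We apply Theorem 1 with $h=\lceil\log_2(r+1)\rceil$ in case (a), and with $h=1$ in case (b). Its hypothesis on $g$ holds for small $c$. In both cases $\Lambda\beta$ and $\Lambda K\zeta$ are $O(c)$, and $\delta\le\varepsilon^2/K$.

### 4.1 The Hard Databases

Let $w=\lfloor10^{-5}\sqrt K/\varepsilon\rfloor$. Choose $3w\le N/2$ *active* rows outside $G$, and call the first $K$ columns active. In all our databases, entries outside the active rows or outside the active columns are zero.

For $x\in[0,w]^K$ we define a distribution $\mu_x$ with independent columns, in one of two ways.

- **Family I**, used for score-based targets. Column $z$ has $w+\lfloor x_z\rfloor$ ones, and one more with probability $\sin^2(\frac\pi2(x_z-\lfloor x_z\rfloor))$. They are placed uniformly among the active rows.
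- **Family II**, used when $K\le\varepsilon^{-2}$. The active entries of column $z$ are independent, each equal to one with probability $(w+x_z)/(3w)$.

**Lemma 2.** In both families, if no coordinate of $x$ is an integer, then
$$\frac{\partial}{\partial x_z}\log\mu_x(D)=\sum_{i\text{ active}}\xi_{i,z},$$
where $\xi_{i,z}$ is a function of column $z$. Conditioned on all rows other than $i$, it has mean zero and variance at most $\pi^2/w^2$.

The proof is a calculation, given in Appendix A.

From now on we identify $L$ with the indicator vector of $L\cap[K]$. Define $\ell:[0,w]^K\to[0,1]^K$ by
$$\ell_z(x)=\Pr_{D\sim\mu_x}[z\in L].$$
This map is Lipschitz, and it is smooth wherever no coordinate is an integer. Let $J(x)$ be its Jacobian.

### 4.2 Two Bounds on the Jacobian

**Lemma 3.** If no coordinate of $x$ is an integer, then $\|J(x)\|_*\le57\varepsilon\sqrt K$.

*Proof.* Put $\sigma=\pi/w$ and $\xi_i=(\xi_{i,z})_{z\le K}$. For an orthogonal matrix $W$, Lemma 2 gives
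$$\sum_{y,z}W_{yz}J_{yz}=\sum_{i\text{ active}}\mathbb E\langle L,W\xi_i\rangle .$$

Fix $i$. Let $L'$ be the list from an independent execution on the database with row $i$ set to zero. Put $Z=\langle L,W\xi_i\rangle$ and $Z'=\langle L',W\xi_i\rangle$. Given the other rows and $L'$, the coordinates of $\xi_i$ are independent and centred. Therefore
$$\mathbb EZ'=0,\qquad \mathbb EZ'^2\le\sigma^2K,\qquad \mathbb EZ^2\le\sigma^2K^2 .$$

Row $i$ is held outside $G$, so the view of $G$ is DP with respect to it. For fixed $D$ and $s$, the events $Z>s$ and $Z<-s$ are threshold functions of $L$. Every threshold function on $\{0,1\}^K$ has integer weights of $O(K\log K)$ bits [24], so these are efficient tests. With $\delta_1=\varepsilon^2/K\ge\delta$, we get
$$\Pr[Z>s]\le e^\varepsilon\Pr[Z'>s]+\delta_1,\qquad \Pr[Z'<-s]\le e^\varepsilon\Pr[Z<-s]+\delta_1 .$$

Integrate over $0\le s\le\sigma K/\sqrt{\delta_1}$, and bound the remaining tails by the second moments. For the positive and negative parts this gives
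$$\mathbb EZ_+\le e^\varepsilon\,\mathbb EZ'_++2\sigma K\sqrt{\delta_1},\qquad \mathbb EZ_-\ge e^{-\varepsilon}\,\mathbb EZ'_--2\sigma K\sqrt{\delta_1}.$$
Since $\mathbb EZ'_+=\mathbb EZ'_-\le\sigma\sqrt K/2$, we conclude that $\mathbb EZ\le6\varepsilon\sigma\sqrt K$. Summing over the $3w$ active rows gives at most $18\pi\varepsilon\sqrt K$. ∎

The next lemma holds for any Lipschitz map. Write $\hat x=\max_zx_z$ and
$$\mathrm{Top}(x)=\{z\le K:\ x_z>\hat x-w/4\}.$$

**Lemma 4.** Let $K\ge576$ and $a>0$. Let $\ell:[0,w]^K\to[0,1]^K$ be Lipschitz, with Jacobian $J$. Suppose that for every $x$:

- (i) some $z\in\mathrm{Top}(x)$ has $\ell_z(x)\ge a$;
- (ii) $\sum_{z\in[K]\setminus\mathrm{Top}(x)}\ell_z(x)\le aK/16$.

Then $\|J(x)\|_*\ge aK/(2w)$ on a set of positive measure.

*Proof.* We use three cutoff functions.

- $\psi$ is zero on $[0,w/2]$ and rises linearly to $\psi(w)=1$.
- $\phi$ is one on $[0,w/4]$, zero on $[w/2,w]$, and linear in between.
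- $\chi(s)=\min\{1,s/a\}$.

Define the Lipschitz map $F:[0,w]^K\to[0,1]^K$ by
$$F_z(x)=\psi(\hat x)\,\phi(\hat x-x_z)\,\chi(\ell_z(x)).$$
If $x_z=0$, then $F_z(x)=0$. If $\hat x=w$, then some coordinate of $F(x)$ equals one, by (i).

We claim that $F$ attains every $y\in(0,1)^K$. By Brouwer's theorem, the map $x\mapsto x+y-F(x)$, clipped coordinatewise to $[0,w]$, has a fixed point $x$. No $x_z$ is zero, because $F_z(x)=0<y_z$ would move it. Coordinates with $x_z<w$ therefore satisfy $F_z(x)=y_z$, and those with $x_z=w$ satisfy $F_z(x)\le y_z$. All coordinates of $F(x)$ are thus below one, so $\hat x<w$ and $F(x)=y$.

By the area formula, $\int|\det\nabla F|\ge1$. So $|\det\nabla F|\ge w^{-K}$ on a set of positive measure. On that set, the AM–GM inequality for the singular values gives $\|\nabla F\|_*\ge K/w$.

Almost everywhere, $\nabla F$ is a sum of three matrices.

- Differentiating $\chi$ gives $J$ multiplied by a diagonal matrix with entries in $[0,1/a]$. Its nuclear norm is at most $\|J\|_*/a$.
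- Differentiating $\phi$ through $x_z$ gives a diagonal matrix. Its entries vanish on $\mathrm{Top}(x)$ and have size at most $4\ell_z/(aw)$ elsewhere. By (ii), its nuclear norm is at most $K/(4w)$.
- Differentiating through $\hat x$ gives a matrix with a single nonzero column, whose entries have size at most $6/w$. Its nuclear norm is at most $6\sqrt K/w\le K/(4w)$.

Hence $K/w\le\|J\|_*/a+K/(2w)$ on a set of positive measure. ∎

### 4.3 Proof of Theorem 2

Suppose that $\alpha<w/20$. We verify the hypotheses of Lemma 4 with $a=1/130$.

Call $D$ *typical* for $x$ if $|q_z(D)-w-x_z|\le w/10$ for all $z\le K$. In Family I every database is typical. In Family II, Hoeffding's inequality bounds the probability of an atypical database by $\nu=2Ke^{-w/150}$. Since $w=\Omega(\sqrt K)$ and $K\ge1/c$, we can make $\nu$ as small as we like by decreasing $c$.

On a typical database, every candidate outside $\mathrm{Top}(x)$ trails the best by at least $w/20$ and is therefore bad. This includes the inactive candidates.

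*Condition (ii).* By accuracy and the upper bound in Theorem 1,
$$\sum_{z\in[K]\setminus\mathrm{Top}(x)}\ell_z(x)\le K\nu+\Lambda K\big(\tfrac54\beta+K\zeta\big)\le aK/16$$
for small enough $c$.

*Condition (i).* The numbers $b_z$ depend only on the rows of $G$, which are zero in all our databases. For $y\in\{1,2\}$, consider the database in which every active row has a single one, in column $y$. There every $z\ne y$ is bad. Lemma 1, applied to the attack that forces $B_{T,0}$, gives $\sum_{z\ne y}b_z\le\frac54\beta+\zeta$. Using both values of $y$,
$$\sum_zb_z\le\tfrac52\beta+2\zeta .$$

Let $\bar p_z=\mathbb E_{D\sim\mu_x}\,p_z(D)$. For small enough $c$,
$$\sum_{z\in\mathrm{Top}(x)}\big(\tfrac15\bar p_z-2\zeta-b_z\big)\ \ge\ \tfrac15(1-\beta-\nu)-2K\zeta-\tfrac52\beta-2\zeta\ \ge\ \tfrac16 .$$
Fix $z\in\mathrm{Top}(x)$ whose term is at least $1/(6K)$. Then $\bar p_z\ge5/(6K)$, and so $\delta\le\varepsilon\bar p_z$. We claim that
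$$\Pr_{D\sim\mu_x}\big[p_z(D)\ge\bar p_z/2\big]\ge5/6. \tag{7}$$

In Family I, any two score vectors in the support are the scores of two adjacent databases. To see this, realize the counts $w+\lfloor x_y\rfloor$ with one active row left empty, and fill that row in two ways. The target is score-based and DP, so throughout the support
$$p_z(D)\ge e^{-\varepsilon}(\bar p_z-\delta)\ge\bar p_z/2 .$$

In Family II the rows are independent. Resampling one row lowers $p_z(D)$ by at most $\varepsilon(p_z(D)+\bar p_z)$. The Efron–Stein inequality bounds the variance by the sum of the expected squared decreases, so
$$\operatorname{Var}p_z\le6w\varepsilon^2\big(\operatorname{Var}p_z+2\bar p_z^2\big).$$
Here $w\varepsilon^2\le10^{-5}$, because $K\le\varepsilon^{-2}$. Thus $\operatorname{Var}p_z\le\bar p_z^2/24$, and Chebyshev's inequality gives (7).

Whenever $p_z(D)\ge\bar p_z/2$, Theorem 1 shows that $z\in L$ with probability at least $1/102$. Hence $\ell_z(x)\ge5/612\ge a$, which proves (i).

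Lemmas 3 and 4 now give $aK/(2w)\le57\varepsilon\sqrt K$. That is, $w\ge\sqrt K/(14820\,\varepsilon)$, which contradicts the choice of $w$. So $\alpha\ge w/20\ge c\sqrt K/\varepsilon$. ∎

*Remark 1.* Selection is often posed with the score vector as the input, two vectors being adjacent if they differ by at most one in each coordinate. If one party holds that vector, the score-based case of Theorem 2 covers *every* protocol. Indeed, the holder can compute the vector from rows, and our attacks use their input only to run the protocol and to count its ones.

*Remark 2.* If at least $s$ parties are honest, group the parties into $\lfloor n/s\rfloor$ blocks of size at least $s$, and treat each block as one party. Theorem 2 then holds with $\lfloor n/s\rfloor$ in place of $n$.

## 5 Abort-Resilient Protocols

### 5.1 The Dealer Model

We assume enhanced trapdoor permutations and a broadcast channel. Under these assumptions, every efficient functionality can be computed with unanimous abort against any number of actively corrupted parties [18,17].

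Both our protocols begin with one such computation, the *dealer*, which gives each party a *part*. The adversary sees the corrupted parts and may abort, in which case everybody outputs $\bot$. Afterwards the parties only broadcast values that the dealer prepared for them.

The dealer signs each such value together with its position in the protocol, and gives everybody the verification key. It uses a stateless scheme with signatures of fixed polynomial length [17]. A party *fails* if it does not broadcast a correctly signed value when required.

Barring a forgery, an active adversary can only choose its input, abort the dealer, and make parties fail. We call this the *dealer model*. By sequential composition and unforgeability, a real execution is computationally indistinguishable from one in this model. We fix the signing key in the analysis, so a signature reveals nothing beyond the value signed.

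As in [22], $\bar D$ denotes the database submitted to the dealer. The simulator of [18,17] submits the inputs to which the adversary commits, so $\bar D=D$ for fail-stop adversaries.

We need the majority protocol of [2,14] in the following form, which is proved in Appendix A.

**Lemma 5.** Let $0<\eta\le1$ and $b\ge1$. In the dealer model, up to $n$ parties can agree on a $b$-bit string in $O(n^2b^3/\eta^2)$ rounds. Conditioned on the corrupted parts, each string has probability in $e^{\pm\eta}2^{-b}$, whatever the adversary does. If nobody fails, the string is uniform.

### 5.2 A Compiler for Few Parties

**Theorem 3.** Let $n\ge2$ and $0<\eta\le1$, and suppose that $R=(5n^2/\eta)^{n-1}$ is polynomial in $\kappa$. Every polynomial-time mechanism $\mathcal M$ is the target of a polynomial-time protocol with the following properties in the dealer model.

1. The adversary's view and the public output can be jointly generated from at most $R$ independent samples of $\mathcal M(\bar D)$.
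2. For every adversary, every $\bar D$ on which it does not always abort, and every outcome $z$,
$$\Pr[\mathsf{Out}_{\ne\bot}=z\mid\bar D]\in e^{\pm\eta}\Pr[\mathcal M(\bar D)=z].$$

Consequently, let $\mathcal M$ be $(\varepsilon_0,\delta_0)$-DP. Then the real view is $(R\varepsilon_0,R\delta_0)$-SIM-CDP for the honest rows. If the abort probability is at most a constant $\gamma<1$, then $\mathsf{Out}_{\ne\bot}$ is $(\varepsilon_0+2\eta,e^\eta\delta_0)$-SIM-CDP for all rows of $\bar D$.

*Proof.* For a set $T$ of $k$ parties and a distribution $Q$, we define a procedure $\mathsf{Kit}(T,Q)$. It makes $c_k$ draws from $Q$ and gives each member of $T$ a part. We also define a protocol $\mathsf{Run}(T)$ that uses these parts.

For $k=1$, the part is a single draw, and $\mathsf{Run}$ outputs it. For $k\ge2$, let $m$ be the least power of two that is at least $2nkc_{k-1}/\eta$. Then $\mathsf{Kit}(T,Q)$ proceeds as follows.

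1. For each $i\in T$, generate a *reserve kit* $A^i\leftarrow\mathsf{Kit}(T\setminus\{i\},Q)$.
2. Draw a *pool* $s_1,\dots,s_m$ from $Q$. Let $\hat Q$ be the distribution of $s_I$ for a uniform index $I$.
3. For each $i\in T$, generate a *pool kit* $P^i\leftarrow\mathsf{Kit}(T\setminus\{i\},\hat Q)$. Let $\pi_j$ consist of party $j$'s parts in all the pool kits.
4. Give each party its parts of the reserve kits, an XOR share of the pool, and an XOR share of every $\pi_j$. All sharings are among the whole of $T$. Also give it the material for Lemma 5, with $b=\log_2m$ and error $\eta/n$.

The protocol $\mathsf{Run}(T)$ has three steps. If several parties fail at once, $i$ denotes the first of them.

1. For each $j$, all parties other than $j$ broadcast their shares of $\pi_j$. If $i$ fails, execute $\mathsf{Run}(T\setminus\{i\})$ on $A^i$.
2. All parties broadcast their shares of the pool. If $i$ fails, execute $\mathsf{Run}(T\setminus\{i\})$ on $P^i$.
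3. Toss an index $I$ by Lemma 5, and output $s_I$.

The dealer computes $\mathsf{Kit}([n],\mathcal M(\bar D))$, and the parties then execute $\mathsf{Run}([n])$. If nobody fails, the output has distribution $\mathcal M(\bar D)$.

We have $c_k=kc_{k-1}+m\le5n^2c_{k-1}/\eta$, so $c_n\le R$. The database is used only for these draws, which proves the first property. Each level of the recursion multiplies the size of a part by at most $2n^2$ and adds polynomially many bits. There are at most $(2n)^n$ recursive calls. So the protocol runs in polynomial time.

For the second property we prove the following claim by induction on $k$.

*Claim.* Let $T$ contain an honest party, and condition on the corrupted parts of $\mathsf{Kit}(T,Q)$. Against any adversary, the honest parties in $\mathsf{Run}(T)$ agree on an output, which equals $z$ with probability in $e^{\pm k\eta/n}Q(z)$.

The case $k=1$ is immediate. Let $k\ge2$, and fix the corrupted parts and the adversary's coins. Each sharing has an honest share, so the pool and the pool kits are independent of what we have fixed. Let $E$ be the event that nobody fails in step 1.

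If $E$ does not occur, the adversary has learned nothing about $A^i$ beyond its corrupted parts. By induction, the output is $z$ with conditional probability in $e^{\pm(k-1)\eta/n}Q(z)$.

If $E$ occurs, condition also on the pool. An honest party $j$ never broadcasts its own share of $\pi_j$. The adversary therefore knows only the corrupted parts of each $P^i$. If somebody fails in step 2 we apply the induction hypothesis, and otherwise we apply Lemma 5. Either way, the output is $z$ with conditional probability in $e^{\pm(k-1)\eta/n}\hat Q(z)$. Altogether,
$$\Pr[\text{output}=z]\in e^{\pm(k-1)\eta/n}\Big(Q(z)\Pr[\neg E]+\mathbb E\big[\hat Q(z)\mathbf 1_E\big]\Big). \tag{8}$$

Let $\mathcal I$ be the set of pool indices drawn for the pool kits. It is independent of the pool, and $|\mathcal I|\le kc_{k-1}\le m\eta/(2n)$. The event $E$ depends on the pool only through the entries indexed by $\mathcal I$. Hence
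$$\mathbb E\big[\hat Q(z)\mathbf 1_E\big]=Q(z)\,\mathbb E\Big[\Big(1-\frac{|\mathcal I|}m\Big)\mathbf 1_E\Big]+\frac1m\,\mathbb E\Big[\mathbf 1_E\sum_{u\in\mathcal I}\mathbf 1[s_u=z]\Big].$$
The last term lies between $0$ and $Q(z)\eta/(2n)$. So the bracket in (8) differs from $Q(z)$ by at most $Q(z)\eta/(2n)$, and it lies in $e^{\pm\eta/n}Q(z)$. This proves the claim.

The decision to abort the dealer depends only on the corrupted parts, and $\bot$ arises in no other way. The claim for $T=[n]$ thus gives the second property.

The statement about the view follows by composition. The statement about the output follows by applying the second property on two adjacent databases. Conditioning on an event of probability at least $1-\gamma$ preserves computational indistinguishability. ∎

For constant $n$ and $\eta$, both $R$ and the number of rounds after the dealer are constant.

### 5.3 Selection with Many Parties

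**Theorem 4.** Let $0<\varepsilon\le1$ and $0<\beta,\delta\le1/2$. Let $n$, $d$, $N$, $1/\varepsilon$ and $\log(1/(\beta\delta))$ be polynomial in $\kappa$. There is a polynomial-time selection protocol that is $(\varepsilon,\delta+\mathrm{negl},\gamma)$-abort-resilient for every constant $\gamma<1$. Its target is score-based and $(\alpha,\beta)$-accurate with
$$\alpha=O\big(\sqrt d\,\log(d/\delta)\log(d/\beta)/\varepsilon^2\big).$$

*Proof.* The dealer gives everybody the scores with truncated discrete Gaussian noise added. Call the result $\tilde q$. By the standard analysis of the Gaussian mechanism [27], this is $(\varepsilon,\delta)$-DP with noise of magnitude at most $v=O(\sqrt d\log(d/\delta)/\varepsilon)$. The adversary's view is a post-processing of $\tilde q$.

The parties then choose $z$ with probability proportional to $\exp(s\tilde q_z)$, where $s=\varepsilon/(8(2v+1))$. They use a sampler with statistical error $\min\{\beta,\delta\}/10$, and toss its coins by Lemma 5 with $\eta=\varepsilon/4$. Except with probability $\beta$, the error is at most $2v+s^{-1}\ln(2d/\beta)$.

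Take two adjacent databases and *any* two noise vectors. The resulting vectors $\tilde q$ differ by at most $2v+1$ in each coordinate, so the two exact selection distributions are within a factor $e^{\varepsilon/4}$. Including the coins and the sampling error, the two output distributions satisfy the $(\varepsilon,\delta)$-DP inequality. Aborting the dealer only reweights the noise vectors, so $\mathsf{Out}_{\ne\bot}$ is $(\varepsilon,\delta)$-DP in the dealer model. ∎

**Corollary 1.** Assume enhanced trapdoor permutations, and fix constants $0<\gamma<1$ and $0<\varepsilon\le\gamma/16$. Let $n,d,N$ be polynomial in $\kappa$, with $n$ and $d$ above an absolute constant and $N\ge\sqrt d/\varepsilon$. Let $\beta=2^{-\log^2\kappa}$. Among polynomial-time abort-resilient protocols with negligible $\delta$ and a score-based target, the least error $\alpha$ satisfies
$$\Omega\big(\min\{2^{\Omega(n)},\sqrt d\}\big)\ \le\ \alpha\ \le\ \min\{2^{O(n\log n)},\sqrt d\}\cdot\operatorname{polylog}\kappa .$$

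*Proof.* The lower bound is Theorem 2(b). For the upper bound, let $\eta=\varepsilon/4$ and $R=(5n^2/\eta)^{n-1}$.

If $R\le\sqrt d$, apply Theorem 3 to the exponential mechanism with $\varepsilon_0=\varepsilon/(2R)$, sampled to within negligible error. Its error is $O(R\log(d/\beta)/\varepsilon)$ [21]. If $R>\sqrt d$, apply Theorem 4 with $\delta=\beta$. ∎

## A Deferred Proofs

### A.1 Proof of Lemma 1

Let $Q=\Pr[\mathsf{Out}\in S]$ under the attack. Obtain $D'$ from $D$ by flipping one bit in a row outside $G$.

Define a new adversary that corrupts the same parties. If its rows contain as many ones as they do in $D$, it runs the attack with probability $\gamma$. In all other cases it follows the protocol. It causes $\bot$ with probability at most $\gamma$ on every database, so Definition 1 applies.

On $D'$, its public output is distributed as $\mathcal M(D')$. On $D$, its conditioned public output lies in $S$ with probability
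$$Q'=\frac{(1-\gamma)p+\gamma Q}{1-\gamma\lambda}.$$
Compare both $Q'$ and $p$ with $\Pr[\mathcal M(D')\in S]$. This gives $Q'\le e^{2\varepsilon}p+3\delta$ and $p\le e^{2\varepsilon}Q'+3\delta$.

The first inequality yields
$$\gamma Q\le(\gamma+e^{2\varepsilon}-1)p+3\delta\le\tfrac54\gamma p+3\delta .$$
The second yields $(1-\gamma)p+\gamma Q\ge(1-\gamma\lambda-2\varepsilon)p-3\delta$. Since $2\varepsilon\le\gamma/8$, this gives $Q\ge(7/8-\lambda)p-\zeta$. ∎

### A.2 Proof of Lemma 2

The columns are independent, so it suffices to consider column $z$.

In Family II, let $f=(w+x_z)/(3w)\in[1/3,2/3]$, and take
$$\xi_{i,z}=\frac{D_{i,z}-f}{3wf(1-f)}.$$
These terms sum to the logarithmic derivative. Each is centred, with variance $1/(9w^2f(1-f))\le1/(2w^2)$.

In Family I, let $u=w+\lfloor x_z\rfloor$, and let $f$ be the probability of the extra one. Its derivative satisfies $\dot f^2=\pi^2f(1-f)$. The logarithmic derivative of $\mu_x$ is $\dot f/f$ if the column has $u+1$ ones, and $-\dot f/(1-f)$ if it has $u$.

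Set $\xi_{i,z}=0$ unless the other active rows contain exactly $u$ ones in column $z$. In that case set
$$\xi_{i,z}=\frac{\dot f}{f(u+1)}\ \text{ if }D_{i,z}=1,\qquad \xi_{i,z}=-\frac{\dot f}{(1-f)(3w-u)}\ \text{ if }D_{i,z}=0 .$$
If the column has $u+1$ ones, exactly the $u+1$ rows holding a one contribute. If it has $u$ ones, exactly the $3w-u$ rows holding a zero contribute. In both cases the sum is the logarithmic derivative.

Given that the other rows contain $u$ ones, the odds of $D_{i,z}=1$ against $D_{i,z}=0$ are
$$\frac f{\binom{3w}{u+1}}:\frac{1-f}{\binom{3w}u}\ =\ f(u+1):(1-f)(3w-u).$$
So the conditional mean of $\xi_{i,z}$ is zero. Its conditional variance is
$$\frac{\dot f^2}{f(1-f)(u+1)(3w-u)}=\frac{\pi^2}{(u+1)(3w-u)}\le\frac{\pi^2}{w^2},$$
because $w\le u<2w$. ∎

### A.3 Proof of Lemma 5

Let $M$ be the least odd integer that is at least $(8nb/\eta)^2$. The dealer gives each party $bM$ private uniform bits. In each round, every party that has not yet failed broadcasts its next bit. The *coin* of the round is the XOR of the bits actually broadcast. Each output bit is the majority of a block of $M$ consecutive coins.

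Define the *intended coin* of a round as the XOR of the bits that were due. It includes a fresh honest bit, so it is uniform given the past and the corrupted parts. It differs from the actual coin only when a new party fails, which happens in at most $n-1$ rounds.

Thus the majority of a block can change only if its number of intended ones is among the $2(n-1)$ values closest to $M/2$. This has conditional probability at most $2n/\sqrt M$.

Given the earlier blocks, each output bit therefore takes each value with probability in $\frac12(1\pm\eta/(2b))$, and hence in $\frac12e^{\pm\eta/b}$. Multiplying over the $b$ bits proves the bound. Without failures all coins are uniform, and so is the output. ∎
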